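# The Uniform Approximation Rate $\sqrt{d/n}$ Is Optimal for Perceptron Networks with up to $d^{\ln d/\ln\ln d}$ Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds based on the VC dimension or on Rademacher's complexity guarantee that a mixture of perceptrons in $d$ variables can be approximated uniformly by $n$ perceptrons with error $O(\sqrt{d/n})$. In mean square the factor $\sqrt d$ is absent. It is shown that in the supremum norm it is necessary. For every monotone sigmoid, every $d\ge3$ and every $n\le d^{\ln d/\ln\ln d}$, the worst-case error on the unit ball, over mixtures of mass one with unrestricted inner weights, lies between two absolute constants times $\min\{1,\sqrt{d/n}\}$. The lower bound holds against all sums of $n$ ridge or radial functions with arbitrary locally bounded profiles. For large $d$ and $n\le\exp(d^c)$, it loses at most a factor $(\ln n\ln\ln n)^{1/4}$. For large $d$ and $d^{-\ln d/(3\ln\ln d)}\le\varepsilon\le c$, the method also gives the exact order $d/\varepsilon^2$ for three other worst-case complexities: the size of a threshold network of any depth that reproduces a majority vote of perceptrons with margin $\varepsilon$, the size of a weighted $\varepsilon$-approximation for half-spaces, and the number of ReLU units needed to approximate the gradient of a ReLU mixture uniformly.

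**Keywords:** uniform approximation, model complexity, perceptron networks, lower bounds, Rademacher's complexity, Talagrand's inequality, VC dimension.

## 1 Introduction

A mixture of bounded computational units can be approximated by sampling $n$ of them. In mean square, with respect to any probability measure, the error is $O(n^{-1/2})$ whatever the number $d$ of variables [3]. In optimization and classification one often needs accuracy at every point, since the points at which the model will be evaluated are not known in advance.

Barron [2] and Girosi [4] obtained such guarantees from Statistical Learning Theory (SLT); see also [5, 6]. Gnecco and Sanguineti [1] bounded the uniform error by the Rademacher's complexity of the kernel, and deduced the estimate $C\sqrt{h/n}$, where $h$ is the VC dimension. For perceptrons this reads $C\sqrt{d/n}$. So accuracy $\varepsilon$ is guaranteed with $O(d/\varepsilon^2)$ units, against $O(1/\varepsilon^2)$ in mean square.

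The purpose of these estimates is to tell how model complexity grows with the number of variables. However, they describe one particular construction, with randomly sampled units and coefficients of equal size. A variable-basis scheme may optimize all of its roughly $nd$ real parameters. This raises the question whether the factor $d$ belongs to the approximation problem or only to the sampling argument.

We show that it belongs to the problem. Let
$$n_*(d)\triangleq d^{\ln d/\ln\ln d}.$$
For every monotone sigmoid, every $d\ge 3$ and every $n\le n_*(d)$, the worst-case uniform error for mixtures of mass one, with unrestricted inner weights, has order
$$\min\{1,\sqrt{d/n}\}$$
with absolute constants (Theorem 5.2). The range of $n$ eventually contains every polynomial in $d$. Within it, sampling is optimal up to a constant even if the approximant may use arbitrary coefficients, a different activation in each unit, and radial units with arbitrary centers and profiles. In particular, Rademacher's complexity gives the true order of the error.

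This follows from a stronger statement about signs (Theorem 4.4). For large $d$ and $d\le n\le n_*(d)$, there is an average $f$ of $O(n)$ perceptrons such that every threshold network of size $n$ has the wrong sign at some point where $|f|\ge c\sqrt{d/n}$. The network may have any depth and any real weights. Its size counts the units and the connections between them, and connections from the inputs are free.

Section 2 fixes the notation, and Section 3 reviews the available bounds. Section 4.1 turns Rademacher averages and concentration into a tool for lower bounds, which Section 4.2 applies to threshold networks. Section 5 passes to general ridge and radial schemes and draws further consequences. Section 6 discusses the limits of the results. The standard facts that we use are collected in the Appendix.

## 2 Notations and definitions

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $B_R$ for the ball of radius $R$ about the origin of $\mathbb R^d$. The $\mathcal L_p(X)$ norm is $\|\cdot\|_{p,X}$; for $p=\infty$ it is the essential supremum. We let $\operatorname{sign}u=1$ for $u\ge0$ and $\operatorname{sign}u=-1$ for $u<0$, and we denote indicators by $\mathbf 1[\cdot]$.

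A *perceptron* is a function $\operatorname{sign}(w\cdot x+\theta)$. A *perceptron network with $n$ units* is a function
$$c_0+\sum_{i=1}^n c_i\operatorname{sign}(w_i\cdot x+\theta_i)$$
with arbitrary real parameters.

A *threshold network of size $n$* consists of $n+1$ units
$$o_i(x)=\operatorname{sign}\Big(w_i\cdot x+\theta_i+\sum_{l<i}c_{li}\,o_l(x)\Big),\qquad i\in[n+1],$$
where at most $n$ of the numbers $c_{li}$ are nonzero. It computes $o_{n+1}$. The sign of a perceptron network with $n$ units is computed by a threshold network of size $n$.

By $\mathcal S_n$ we denote the set of functions
$$\sum_{i=1}^n g_i(\varphi_i(x)),$$
where each $\varphi_i(x)$ is either $w_i\cdot x$ with $\|w_i\|=1$ or $\|x-t_i\|^2$, and each *profile* $g_i:\mathbb R\to\mathbb R$ is Borel and bounded on bounded intervals. This set contains the one-hidden-layer networks with $n$ sigmoidal, ReLU, trigonometric or spherical Gaussian units. It is invariant under translations and dilations of $x$, under multiplication by scalars, and under addition of constants.

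A *monotone sigmoid* is a nondecreasing $\psi:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The *VC dimension* of a kernel $K(x,t)$ is that of the family of sets $\{t:K(x,t)\ge a\}$, as $x$ and $a$ vary.

For $d,n\ge3$ we put
$$\omega(d,n)\triangleq\min\Big\{1,\Big(\frac{\ln^2d}{\ln n\,\ln\ln n}\Big)^{1/4}\Big\}.$$
If $d\ge16$ and $3\le n\le n_*(d)$, then $\ln\ln n\le2\ln\ln d$, so
$$\omega(d,n)\ge2^{-1/4}.\tag{1}$$

The letters $c$ and $C$ stand for positive absolute constants, which may change from one occurrence to the next. Constants with a subscript keep their values.

## 3 Available bounds

The estimate whose optimality we study is the following.

**Theorem 3.1 (Gnecco & Sanguineti [1, Theorem 4.5 and Section 6]).** *Let $|K|\le1$, let $K$ have VC dimension at most $h$, where $h\ge1$, and let $\mu$ be a signed measure of finite total variation $\|\mu\|$. For every $n\ge 1$ there are $t_1,\dots,t_n$ and $c_1,\dots,c_n\in\{-1,1\}$ such that*
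$$\sup_x\Big|\int K(x,t)\,d\mu(t)-\frac{\|\mu\|}{n}\sum_{i=1}^nc_iK(x,t_i)\Big|\le C\|\mu\|\sqrt{\frac hn}.$$

The usual measurability conditions are understood, and they hold for all kernels used below. Kernels in [1] are symmetric and positive-semidefinite by definition, but the proof uses neither property. It bounds the supremum over all $x$. For perceptrons the estimate goes back to [2].

Earlier results on sharpness are of three kinds.

- **Fixed dimension.** As $n\to\infty$, the rate for perceptrons improves to $C(d)\,n^{-1/2-1/(2d)}$. This is shown in [8] by means of Matoušek's discrepancy theorem [12], after earlier work of Makovoz [7]. For related lower bounds see [9, 10, 11]. These are mean-square bounds, so they cannot exceed $Cn^{-1/2}$ and cannot detect the factor $\sqrt d$.

- **Prescribed units.** Sharp bounds are known when the approximant must choose from a given list of vectors, as in the approximate Carathéodory problem [13] and the sparsification of voting classifiers [14]. The lower bounds there use specially chosen lists. They do not cover an approximant that may use any perceptron.

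- **Numbers of bits.** The closest work is that of Liberty, Mitzenmacher, Thaler, & Ullman [15], which builds on reconstruction arguments such as [16]. For accuracies that are polynomial in $1/d$, they show that sampling gives, up to an iterated logarithm, the shortest description from which all itemset frequencies of a database can be estimated. Itemset queries are special half-spaces. However, one perceptron with real weights can carry on the order of $d^2$ bits on $\{0,1\}^d$, while a sampled row carries $d$. Passing from bits to units therefore loses the very factor $d$ in question.

We are not aware of an earlier lower bound of order $\sqrt{d/n}$ for networks with unrestricted real parameters and $n/d\to\infty$.

## 4 Lower bounds

### 4.1 Using the tools of SLT in reverse

The hard function will depend on three groups of variables.

i) The first group switches $k\approx d/4$ blocks of units on and off. A supremum over the switches adds up the absolute errors of the blocks, and this produces the factor $\sqrt d$.

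ii) The second group makes the units within a block nearly orthogonal. Their Rademacher sums are then concentrated strongly enough for a union bound.

iii) The third group attaches $k$ independent random signs to each unit.

A layered design of this kind appears in [15]. To deal with real parameters, we test the network at points whose coordinates have widely separated scales. On all these points together, a perceptron has only $e^{O(d)}$ possible behaviors, which is comparable with the $2^k$ choices in iii).

We first state what is required in ii). Let $Z$ be a finite set with the uniform probability, and let $\alpha,\beta\in(0,1]$. We say that $u_1,\dots,u_L:Z\to\mathbb R$ form an *$(\alpha,\beta)$-system* if
$$\mathbb E_z\Big(\sum_{i=1}^Lu_i(z)^2\Big)^{1/2}\ge\alpha\sqrt{\beta L}\tag{2}$$
and there are pairwise orthogonal functions $\tilde u_1,\dots,\tilde u_L$ on $Z$ with
$$\mathbb E_z\tilde u_i^2\le\beta\quad(i\in[L]),\qquad \sum_{i=1}^L\mathbb E_z(u_i-\tilde u_i)^2\le\Big(\frac\alpha{36}\Big)^2\beta L.\tag{3}$$
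The system is *realizable in $\mathbb R^r$* if there are vectors $y(z),p_i^{+},p_i^{-}\in\mathbb R^r$ such that
$$u_i(z)=\mathbf 1[p_i^+\cdot y(z)=0]-\mathbf 1[p_i^-\cdot y(z)=0].\tag{4}$$

For $\sigma\in\mathbb R^{k\times L}$, $A\subseteq[k]$ and $z\in Z$, let
$$F_\sigma(A,z)\triangleq\sum_{j\in A}\sum_{i=1}^L\sigma_{ji}u_i(z).$$
The next lemma says that a fixed classifier is very unlikely to predict the signs of all large values of $F_\sigma$.

**Lemma 4.1.** *Let $u_1,\dots,u_L$ be an $(\alpha,\beta)$-system, $k\ge1$, and $T\triangleq\alpha k\sqrt{\beta L}/36$. There is a nonempty set $\mathcal G\subseteq\{-1,1\}^{k\times L}$ with the following property. If $\sigma$ is uniform on $\mathcal G$, then for every $\{-1,1\}$-valued function $\Phi$ of $(A,z)$,*
$$\operatorname{Prob}\big\{\Phi(A,z)F_\sigma(A,z)\ge-T\ \text{ for all }A,z\big\}\le4e^{-c\alpha^2kL}.$$

**Proof.** Until the last line of the proof, $\sigma$ is uniform on the whole cube $\{-1,1\}^{k\times L}$. Define $\tilde F_\sigma$ like $F_\sigma$, with $\tilde u_i$ in place of $u_i$, and put
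$$\Lambda_0(\sigma)\triangleq\mathbb E_z\max_A(-\Phi F_\sigma),\qquad \Lambda(\sigma)\triangleq\mathbb E_z\max_A(-\Phi\tilde F_\sigma),$$
$$\Delta(\sigma)\triangleq\sum_{j=1}^k\mathbb E_z\Big|\sum_i\sigma_{ji}(u_i-\tilde u_i)\Big|.$$
Then $|\Lambda-\Lambda_0|\le\Delta$. By the Cauchy–Schwarz inequality and (3), $\mathbb E\Delta\le T$. So the set $\mathcal G\triangleq\{\Delta\le2T\}$, which does not depend on $\Phi$, has probability at least $1/2$.

Since $F_\sigma(\emptyset,z)=0$, both $\max_A(-\Phi F_\sigma)$ and $\max_A(\Phi F_\sigma)$ are nonnegative. Their sum is therefore at least
$$\max_A|F_\sigma(A,z)|\ge\frac12\sum_{j=1}^k\Big|\sum_i\sigma_{ji}u_i(z)\Big|.$$
The vectors $\sigma$ and $-\sigma$ have the same distribution. Hence Proposition 7.2 i) and (2) give
$$\mathbb E\Lambda_0\ge\frac{\alpha k\sqrt{\beta L}}{4\sqrt3}\ge5T,\qquad\text{and so}\qquad\mathbb E\Lambda\ge4T.$$

The function $\Lambda$ is convex on $\mathbb R^{k\times L}$. By orthogonality,
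$$|\Lambda(\sigma)-\Lambda(\sigma')|\le\sum_{j=1}^k\Big(\beta\sum_i(\sigma_{ji}-\sigma'_{ji})^2\Big)^{1/2}\le\sqrt{\beta k}\,\|\sigma-\sigma'\|.$$
If $\sigma\in\mathcal G$ and $\Phi F_\sigma\ge-T$ everywhere, then $\Lambda_0(\sigma)\le T$, so $\Lambda(\sigma)\le3T\le\mathbb E\Lambda-T$. By Theorem 7.1, this event has probability at most
$$2\exp\Big(-\frac{cT^2}{\beta k}\Big)=2\exp\Big(-\frac{c\alpha^2kL}{36^2}\Big).$$
Conditioning on $\mathcal G$ at most doubles the probability. $\square$

### 4.2 Approximation lower bounds

The next theorem converts any system that is realizable in low dimension into a function that is hard for all threshold networks.

**Theorem 4.2.** *There is an absolute constant $C_1\ge2$ for which the following holds. Let $d\ge4$ and $1\le n\le e^d-1$. Suppose that an $(\alpha,\beta)$-system of $L$ functions on $Z$ is realizable in $\mathbb R^r$, and that*
$$r\ln(2|Z|+1)\le d/4,\qquad \alpha^2dL\ge C_1n.\tag{5}$$
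*Then there are $N\le dL$ nonzero vectors $t_1,\dots,t_N\in\mathbb R^d$, with last coordinate zero, such that*
$$f(x)=\frac1N\sum_{l=1}^N\operatorname{sign}(t_l\cdot x)\tag{6}$$
*has the following property. For every function $g$ computed by a threshold network of size $n$, every neighborhood of the origin contains a nonempty open set on which*
$$f(x)g(x)<-\frac\alpha{72}\sqrt{\frac\beta L}.$$

**Proof.** Let $k\triangleq\lfloor d/4\rfloor\ge d/8$. By (5), $r\le d/4$, so we can write
$$\mathbb R^d=\mathbb R^k\times\mathbb R^r\times\mathbb R^k\times\mathbb R^{d-2k-r},$$
where the last factor is nontrivial.

*Step 1: test points.* A *test* is a triple $\tau=(A,z,a)$ with $A\subseteq[k]$, $z\in Z$ and $a\in[k]$. By (5), the number $P=2^k|Z|k$ of tests satisfies $2P+1\le e^d$. To $\tau$ we associate the list $v_1,v_2,\dots$ that consists, in this order, of

- the vectors $(e_j,0,0,0)$ with $j\notin A$, by increasing $j$;
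- the vector $(0,y(z),0,0)$;
- the vector $(0,0,e_a,0)$;
- the standard basis of $\mathbb R^d$.

Put $x_\tau(\eta)\triangleq\sum_l\eta^lv_l$. Let $w\ne0$. For all small $\eta>0$, the number $w\cdot x_\tau(\eta)$ is nonzero and has the sign of the first nonzero $w\cdot v_l$. Denote this sign by $[w,\tau]$, and set $[0,\tau]\triangleq1$.

The function $\tau\mapsto[w,\tau]$ is determined by the three-valued signs of the $d$ coordinates of $w$ and of the numbers $w\cdot(0,y(z),0,0)$, $z\in Z$. By Proposition 7.3 and (5), the number of such functions is at most
$$3^d(2|Z|+1)^r\le4^d.\tag{7}$$

*Step 2: counting networks.* Fix a threshold network of size $n$ and a test $\tau$. By induction on $i$, for all small $\eta>0$ the unit $o_i$ is constant near $x_\tau(\eta)$, with a value $o_i(\tau)$ that does not depend on $\eta$. Indeed, let
$$b_i(\tau)\triangleq\theta_i+\sum_{l<i}c_{li}o_l(\tau).$$
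Since $x_\tau(\eta)\to0$, the value is $\operatorname{sign}b_i(\tau)$ if $b_i(\tau)\ne0$, and it is $[w_i,\tau]$ otherwise. Call the function $\tau\mapsto o_{n+1}(\tau)$ the *trace* of the network.

There are at most $(n+1)^{2n}\le e^{2nd}$ possible sets of connections. Fix one, and let $q_i$ be the number of connections that enter unit $i$. Given the values of the earlier units on all tests, the function $b_i$ depends linearly on $q_i+1$ parameters. By Proposition 7.3, it has at most $(2P+1)^{q_i+1}$ three-valued sign patterns. As $\sum_i(q_i+1)\le2n+1$, it follows from (7) that the total number of traces is at most
$$e^{2nd}\,4^{d(n+1)}\,e^{d(2n+1)}\le e^{8nd}.\tag{8}$$

*Step 3: the function.* Let $\sigma^1,\dots,\sigma^k$ be independent and uniform on the set $\mathcal G$ of Lemma 4.1. For $j\in[k]$ and $i\in[L]$, put $s_{ji}\triangleq(\sigma^1_{ji},\dots,\sigma^k_{ji})$. Take the $N=4kL$ vectors
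$$(\xi e_j,\ \xi p_i^+,\ s_{ji},\ 0),\qquad(\xi e_j,\ \xi p_i^-,\ -s_{ji},\ 0),\qquad j\in[k],\ i\in[L],\ \xi\in\{-1,1\},$$
and define $f$ by (6).

Consider a test $\tau=(A,z,a)$ and two of these vectors that differ only in $\xi$. If $j\notin A$, their signs on $\tau$ cancel. They also cancel if $j\in A$ and $p_i^\pm\cdot y(z)\ne0$. In the remaining case both signs equal $\pm\sigma^a_{ji}$. So by (4), for all small $\eta>0$,
$$f(x)=\frac{F_{\sigma^a}(A,z)}{2kL}\qquad\text{near }x_\tau(\eta).\tag{9}$$

*Step 4: the union bound.* Let $\Phi$ be a trace. Apply Lemma 4.1 to $\Phi(\cdot,\cdot,a)$ for each $a\in[k]$. By independence, the probability that $\Phi(A,z,a)F_{\sigma^a}(A,z)\ge-T$ on all tests is at most $(4e^{-c\alpha^2kL})^k$. By (8), the probability that this happens for some trace is at most
$$\exp\big(8nd-k(c\alpha^2kL-\ln4)\big).$$
Since $k\ge d/8$ and $\alpha^2dL\ge C_1n$, this is less than $1$ when $C_1$ is large enough.

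So there is a choice of $\sigma^1,\dots,\sigma^k$ for which every trace satisfies $\Phi(A,z,a)F_{\sigma^a}(A,z)<-T$ on some test. The statement follows from (9), because $T/(2kL)=(\alpha/72)\sqrt{\beta/L}$. $\square$

We now construct large systems in low dimension. The construction rests on a known observation: parity can be interpolated on the middle layers of the cube by a polynomial of low degree. It was used for voting polynomials in [17], for matrix rigidity in [18], and for the hardness of learning half-spaces in [19]. The set system is the polynomial design of [20].

**Lemma 4.3.** *There are absolute constants $\alpha_0\in(0,1]$ and $\kappa_0\in\{2,3,\dots\}$ for which the following holds. Let $s$ be a power of two, and let $\kappa,L$ be integers with*
$$\kappa_0\le\kappa\le\sqrt s,\qquad \sqrt s/\kappa\le L\le s^{s/2}.$$
*Then there is an $(\alpha_0,\beta)$-system of $L$ functions on a set $Z$, realizable in $\mathbb R^r$, with*
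$$\beta\ge c\kappa/\sqrt s,\qquad 4r\ln(2|Z|+1)\le s^{7\kappa}.$$

**Proof.** Let $\mathbb F$ be the field with $s$ elements and let $Z\triangleq\{0,1\}^{\mathbb F\times\mathbb F}$. Let $S_1,\dots,S_L\subset\mathbb F\times\mathbb F$ be the graphs of distinct polynomials of degree less than $s/2$. Then $|S_i|=s$, and $|S_i\cap S_l|<s/2$ for $i\ne l$. Define
$$\ell_i(z)\triangleq\sum_{v\in S_i}z_v,\qquad W_i\triangleq\mathbf 1\big[|\ell_i-s/2|\le\kappa\big],\qquad u_i\triangleq(-1)^{\ell_i}W_i,$$
and let $\beta\triangleq\mathbb EW_i$. By Proposition 7.2 ii), $\beta\ge c\kappa/\sqrt s$.

*Realizability.* The set $\{u_i=\pm1\}$ is the zero set on $Z$ of the polynomial $\prod_j(\ell_i-j)$, where $j$ runs over the integers with $|j-s/2|\le\kappa$ and $(-1)^j=\pm1$. This polynomial has degree at most $\kappa+1$. Let $y(z)$ list all monomials of degree at most $\kappa+1$, and let $p_i^\pm$ list the coefficients of the polynomial. Then (4) holds with $r\le(s^2+1)^{\kappa+1}$. Since $s\ge4$ and $\kappa\ge2$,
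$$4r\ln(2|Z|+1)\le4(s^2+1)^{\kappa+2}\le s^{7\kappa}.$$

*Condition (2).* Let $i\ne l$. After the coordinates in $S_i$ are fixed, $\ell_l$ still contains more than $s/2$ free bits. By Proposition 7.2 ii),
$$\mathbb E\,W_iW_l\le\beta(2\kappa+1)\sqrt{2/s}\le C\beta^2.$$
Put $Y\triangleq\sum_iu_i^2=\sum_iW_i$. Then $\mathbb EY=\beta L\ge c$, and hence $\mathbb EY^2\le\beta L+C(\beta L)^2\le C(\beta L)^2$. Hölder's inequality gives
$$\mathbb E\sqrt Y\ge\frac{(\mathbb EY)^{3/2}}{(\mathbb EY^2)^{1/2}}\ge\alpha_0\sqrt{\beta L},$$
where $\alpha_0$ is absolute and does not depend on the choice of $\kappa_0$.

*Condition (3).* Let $\chi_U(z)\triangleq(-1)^{\sum_{v\in U}z_v}$, and expand $W_i=\sum_{U\subseteq S_i}\widehat W_i(U)\chi_U$. Then $u_i=\sum_{U\subseteq S_i}\widehat W_i(U)\chi_{S_i\setminus U}$. Let $\tilde u_i$ be the part of this sum with $|U|\le s/2$. A set with at least $s/2$ elements lies in at most one $S_i$, so the $\tilde u_i$ are pairwise orthogonal. Moreover, $\mathbb E\tilde u_i^2\le\mathbb Eu_i^2=\beta$.

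Write $z^v$ for $z$ with the bit $v$ changed. If $W_i(z)\ne W_i(z^v)$, then $|\ell_i-s/2|=\kappa$ at one of the two points. The values $s/2\pm\kappa$ are the least likely of the $2\kappa+1$ values of $\ell_i$ for which $W_i=1$. Hence
$$4\sum_{U\ni v}\widehat W_i(U)^2=\operatorname{Prob}\{W_i(z)\ne W_i(z^v)\}\le\frac{4\beta}{2\kappa+1}\le\frac{2\beta}\kappa.$$
Summing over $v\in S_i$, we obtain
$$\mathbb E(u_i-\tilde u_i)^2\le\frac2s\sum_U|U|\,\widehat W_i(U)^2\le\frac\beta\kappa.$$
So (3) holds with $\kappa_0\triangleq\lceil(36/\alpha_0)^2\rceil$. $\square$

Combining the last two results gives the main lower bound.

**Theorem 4.4.** *There are absolute constants $c_1,c_2,d_0>0$ for which the following holds. Let $d\ge d_0$, $d\le n\le\exp(d^{c_1})$, and*
$$\gamma\triangleq c_2\,\omega(d,n)\sqrt{\frac dn}.$$
*There is a function $f$ of the form (6), with $N\le Cn$ nonzero vectors $t_l$ whose last coordinate is zero, such that:*

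i) *for every $g$ computed by a threshold network of size $n$, every neighborhood of the origin contains a nonempty open set on which $fg<-\gamma$;*

ii) *for every perceptron network $g$ with $n$ units and every $R>0$, one has $\|f-g\|_{\infty,B_R}\ge\gamma$.*

*In particular, $\gamma\ge c\sqrt{d/n}$ for all $n$ with $d\le n\le n_*(d)$.*

**Proof.** Let $L\triangleq\lceil C_1n/(\alpha_0^2d)\rceil$, so that $2\le L\le Cn/d$. Let $s$ be the least power of two with $s\ge\kappa_0^2$ and $s^{s/2}\ge L$. By minimality, either $s<2\kappa_0^2$ or $(s/2)^{s/4}<L$. In both cases
$$\sqrt s/\kappa_0\le L,\qquad s\ln s\le C\ln n.\tag{10}$$
Take $c_1\triangleq1/(8\kappa_0)$. If $d_0$ is large, then (10) implies $s^{7\kappa_0}\le d$. Therefore
$$\kappa\triangleq\Big\lfloor\min\Big\{\sqrt s,\frac{\ln d}{7\ln s}\Big\}\Big\rfloor$$
satisfies $\kappa_0\le\kappa\le\sqrt s$ and $s^{7\kappa}\le d$.

Lemma 4.3 now provides a system for which (5) holds. By (10), $s\ln^2s\le C\ln n\ln\ln n$, so
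$$\beta\ge c\min\Big\{1,\frac{\ln d}{\sqrt s\ln s}\Big\}\ge c\,\omega(d,n)^2.$$
Part i) follows from Theorem 4.2.

For ii), apply i) to $\operatorname{sign}g$. On the resulting open set $|f|>\gamma$ and $fg\le0$, so $|f-g|>\gamma$. The last assertion follows from (1), since $n_*(d)\le\exp(d^{c_1})$ for large $d$. $\square$

## 5 Application to ridge and radial-basis approximation schemes

The function in Theorem 4.4 comes from a discrete measure, and the approximants have discontinuous units. The following lemma removes both restrictions. Its proof uses the classical device of annihilating sums of ridge functions by differential operators (see [21]), adapted here to include radial units.

**Lemma 5.1.** *Let $d\ge2$, $n\ge1$ and $\gamma>0$. Let $f$ be of the form (6) and independent of $x_d$. Suppose that $\|f-g\|_{\infty,\mathbb R^d}\ge\gamma$ for every function*
$$g(x)=c_0+\sum_{i=1}^nc_i\operatorname{sign}(w_i\cdot x).\tag{11}$$
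*Then there is $R>0$ such that every function $h$ with $\|h-f\|_{1,B_R}\le1/R$ satisfies*
$$\|h-g\|_{\infty,B_R}\ge\gamma/2\qquad\text{for all }g\in\mathcal S_n.$$

**Proof.** Suppose not. For each positive integer $j$, take functions $h_j$ and $g^{(j)}\in\mathcal S_n$ that violate the claim for $R=(2n+1)j$.

*Step 1: a weak limit.* The $n+1$ open balls of radius $j$ centered at $2jl\,e_d$, $l=0,\dots,n$, are disjoint and lie in $B_R$. One of them contains no center of a radial unit of $g^{(j)}$. Translate this ball to the origin, which does not change $f$. We then have
$$\|h_j-f\|_{1,B_j}\to0,\qquad\|g^{(j)}-h_j\|_{\infty,B_j}<\gamma/2,$$
and all centers have norm at least $j$. By weak-$*$ compactness, a subsequence of $g^{(j)}$ converges in the sense of distributions to a function $G$ with $\|G-f\|_{\infty,\mathbb R^d}\le\gamma/2$.

After an affine change in the argument of each profile, the inner functions of $g^{(j)}$ take the form
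$$\varphi_{ij}(x)=w_{ij}\cdot x-\tfrac12\rho_{ij}\|x\|^2,\qquad\|w_{ij}\|=1,\quad0\le\rho_{ij}\le1/j.$$
We may assume that $w_{ij}\to w_i$ as $j\to\infty$.

*Step 2: the spectrum of $G$.* Fix vectors $v_i\perp w_i$, and choose $v_{ij}\perp w_{ij}$ with $v_{ij}\to v_i$. The operator
$$D_{ij}\triangleq\big[(1-\rho_{ij}\,w_{ij}\cdot x)\,v_{ij}+\rho_{ij}(v_{ij}\cdot x)\,w_{ij}\big]\cdot\nabla$$
annihilates $\varphi_{ij}$. It maps the space $\Pi_q$ of polynomials of degree at most $q$ into itself.

Put $q_1\triangleq0$, $\nu_i\triangleq\dim\Pi_{q_i}$ and $q_{i+1}\triangleq q_i+2\nu_i$. Let $P_{ij}$ be the characteristic polynomial of $D_{ij}$ on $\Pi_{q_i}$, and set
$$Q_j\triangleq P_{nj}(D_{nj})\cdots P_{1j}(D_{1j}).$$
We claim that $Q_jg^{(j)}=0$. Let $\theta$ be a smooth profile. The first $i-1$ factors to be applied turn $\theta\circ\varphi_{ij}$ into a finite sum of terms $p\cdot(\vartheta\circ\varphi_{ij})$, with $\vartheta$ smooth and $p\in\Pi_{q_i}$, because each differentiation raises the degree of $p$ by at most two. On such a term $D_{ij}$ acts only on $p$. So $P_{ij}(D_{ij})$ annihilates it, by the Cayley–Hamilton theorem. The identity $Q_j(\theta\circ\varphi_{ij})=0$, in the sense of distributions, is preserved under locally bounded pointwise limits of profiles. Hence it holds for all locally bounded Borel profiles, which proves the claim.

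As $j\to\infty$, the operator $D_{ij}$ tends to $v_i\cdot\nabla$, which is nilpotent on $\Pi_{q_i}$. So the coefficients of $Q_j$, which are polynomials of bounded degree, converge to those of $\prod_i(v_i\cdot\nabla)^{\nu_i}$. The functions $g^{(j)}$ are bounded in $\mathcal L_1$ on each ball. Passing to the limit, we get
$$\prod_i(v_i\cdot\nabla)^{\nu_i}G=0.$$
If $\zeta$ lies on none of the lines $\mathbb Rw_i$, we can choose all the $v_i$ with $v_i\cdot\zeta\ne0$. Hence the Fourier transform $\widehat G$ is supported on the union of these lines. We discard repetitions, so that the lines are distinct.

*Step 3: $G$ is a sum of bounded ridge functions.* Average the translates of $G$ over balls in $w_i^\perp$ with radii tending to infinity, and let $G_i$ be a weak-$*$ cluster point. It is invariant under translations in $w_i^\perp$. So $G_i(x)=\theta_i(w_i\cdot x)$ almost everywhere, with $\theta_i$ bounded and Borel.

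Let $0\ne\zeta\in\mathbb Rw_i$. Take a Schwartz function $\phi$ with $\widehat\phi(\zeta)\ne0$, such that $\widehat\phi$ is supported in a compact ball that misses the other lines. The Fourier transform of $G*\phi$ has compact support in $\mathbb Rw_i$, and so has finite order. Hence, for each $v\perp w_i$, a power of $v\cdot\nabla$ annihilates $G*\phi$. Being bounded, $G*\phi$ is then invariant under translations in $w_i^\perp$. It follows that $G_i*\phi=G*\phi$, while $G_l*\phi=0$ for $l\ne i$.

Thus the Fourier transform of $G-\sum_lG_l$ is supported at the origin. This function is a bounded polynomial, hence a constant.

*Step 4: averaging over dilations.* Since $f(e^\tau x)=f(x)$, each average $M^{-1}\int_0^MG(e^\tau x)\,d\tau$ is within $\gamma/2$ of $f$ almost everywhere. Choose a sequence $M\to\infty$ along which all the numbers $M^{-1}\int_0^M\theta_i(\pm e^\tau)\,d\tau$ converge. For $u\ne0$, the limit of $M^{-1}\int_0^M\theta_i(e^\tau u)\,d\tau$ then exists and depends only on $\operatorname{sign}u$. So the averages converge almost everywhere to a function of the form (11) that is within $\gamma/2$ of $f$. This contradicts the hypothesis. $\square$

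For a bounded kernel $K$ on $\mathbb R^d\times\mathbb R^d$ and $\lambda\in\mathcal L_1(\mathbb R^d)$, write $f_\lambda(x)\triangleq\int K(x,t)\lambda(t)\,dt$. We compare the worst-case errors
$$E_n^{\pm}(K)\triangleq\sup_{\|\lambda\|_1=1}\ \inf_{t_i\in\mathbb R^d,\ c_i=\pm1}\Big\|f_\lambda-\frac1n\sum_{i=1}^nc_iK(\cdot,t_i)\Big\|_{\infty,\mathbb R^d},$$
$$E_n(K)\triangleq\sup_{\|\lambda\|_1=1}\ \inf_{g\in\mathcal S_n}\|f_\lambda-g\|_{\infty,B_1}.$$
The first is the error of the scheme in [1]. The second allows every ridge or radial scheme and asks for accuracy only on the unit ball.

**Theorem 5.2.** *Let $K(x,t)=\psi(x\cdot t)$ with a monotone sigmoid $\psi$, or let $K(x,t)=\mathbf 1[\|x-t\|\le1]$. Then, with absolute constants:*

i) *for $d\ge3$ and $1\le n\le n_*(d)$,*
$$c\min\Big\{1,\sqrt{\frac dn}\Big\}\le E_n(K)\le E_n^\pm(K)\le C\min\Big\{1,\sqrt{\frac dn}\Big\};$$

ii) *for $d\ge d_0$ and $d\le n\le\exp(d^{c_1})$,*
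$$c\,\omega(d,n)\sqrt{\frac dn}\le E_n(K)\le E_n^\pm(K)\le C\sqrt{\frac dn}.$$

*The lower bounds remain true if $\lambda$ is required to be a smooth probability density with compact support.*

**Proof.** The middle inequalities hold because each $K(\cdot,t)$ is a ridge or radial function. The nontrivial sets $\{t:K(x,t)\ge a\}$ are half-spaces in the first case and balls in the second. So the VC dimension is at most $d+1$, and the upper bounds follow from Theorem 3.1 and from $E_n^\pm(K)\le2$.

We show that $E_n(K)\ge\gamma/4$ whenever some $f$ of the form (6), with nonzero $t_l$, satisfies the hypotheses of Lemma 5.1. Let $R$ be given by that lemma.

For the sigmoidal kernel, let $\lambda_\eta$ be the average of $N$ smooth probability densities, the $l$-th supported within distance $1$ of $t_l/\eta$. As $\eta\to0$, the functions $h_\eta(x)\triangleq2f_{\lambda_\eta}(x/R)-1$ converge to $f$ boundedly and almost everywhere.

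For the radial kernel, let the $l$-th density be supported within distance $\eta^2$ of $t_l/\|t_l\|$. On its support,
$$\|\eta x-t\|^2=1-2\eta\,x\cdot t_l/\|t_l\|+O(\eta^2).$$
So the functions $h_\eta(x)\triangleq2f_{\lambda_\eta}(\eta x)-1$ converge to $f$ in the same way.

In both cases, choose $\eta\le1/R$ so small that $\|h_\eta-f\|_{1,B_R}\le1/R$. Lemma 5.1 and the invariance properties of $\mathcal S_n$ give $\|f_{\lambda_\eta}-g\|_{\infty,B_1}\ge\gamma/4$ for all $g\in\mathcal S_n$.

Theorem 4.4 ii) now yields ii), and also i) for $d\ge d_0$ and $n\ge d$. For $n<d$, use $E_n(K)\ge E_d(K)$.

There remain finitely many pairs $(d,n)$, with $3\le d<d_0$. For these, take in (6) $N=n+1$ pairwise nonparallel vectors in the span of $e_1$ and $e_2$. The function $f$ jumps by $2/(n+1)$ across each of $n+1$ hyperplanes, and a function (11) has no jump across at least one of them. So the hypothesis of Lemma 5.1 holds with $\gamma=1/(n+1)$, and it suffices to decrease $c$. $\square$

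Let $\mathcal R_n^*$ be the supremum, over all distributions, of the Rademacher's complexity of $\{K(x,\cdot)\}$, normalized as in [1]. By [1, Lemma 4.4] and the trivial bound $\sqrt n$, we have $\mathcal R_n^*\le C\min\{\sqrt d,\sqrt n\}$. So in the range of Theorem 5.2 i), the upper bound $C(\mathcal R_n^*+1)/\sqrt n$ of [1, Theorem 4.3] is attained up to an absolute constant.

Theorem 4.4 also determines three other complexities. We write $u_+\triangleq\max\{u,0\}$.

**Corollary 5.3.** *There are absolute constants $d_1,\varepsilon_0>0$ such that, for $d\ge d_1$ and $n_*(d)^{-1/3}\le\varepsilon\le\varepsilon_0$, the worst-case value of each of the following quantities lies between $cd/\varepsilon^2$ and $Cd/\varepsilon^2$.*

i) *For a convex combination $f$ of perceptrons on $\mathbb R^d$: the least size of a threshold network that equals $\operatorname{sign}f$ wherever $|f|\ge\varepsilon$.*

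ii) *For a finitely supported probability measure $\mu$ on $\mathbb R^d$: the least number of atoms of a finitely supported signed measure $\nu$ on $\mathbb R^d$ such that $|\mu(H)-\nu(H)|\le\varepsilon$ for all open half-spaces $H$.*

iii) *For a finite sum $F(x)=\sum_la_l(w_l\cdot x+\theta_l)_+$ with $\sum_l|a_l|\,\|w_l\|\le1$: the least number of terms of a sum $G$ of the same form, with unrestricted parameters, such that $\|\nabla F-\nabla G\|\le\varepsilon$ almost everywhere on $B_1$.*

**Proof.** The upper bounds follow from Theorem 3.1. In iii), normalize so that $\|w_l\|=1$, and use the kernel $(v\cdot w)\mathbf 1[w\cdot x+\theta>0]$, indexed by the pairs $(x,v)$ with $\|v\|\le1$. Each of its superlevel sets is a union or an intersection of two half-spaces in the variable $(w,\theta)$, so its VC dimension is at most $Cd$.

For the lower bounds, let $n\triangleq\lfloor cd/\varepsilon^2\rfloor$. For suitable $c$, $\varepsilon_0$ and $d_1$, we have $d\le n\le n_*(d)$, and Theorem 4.4 gives a function $f$ with $\gamma>4\varepsilon$. Part i) is then immediate.

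For ii), let $\mu\triangleq N^{-1}\sum_l\delta_{t_l}$ and $H_x\triangleq\{t:t\cdot x>0\}$. For almost every $x$ we have $f(x)=\mu(H_x)-\mu(H_{-x})$. If $\nu$ had at most $n$ atoms, then $\nu(H_x)-\nu(H_{-x})$ would agree almost everywhere with a perceptron network with $n$ units, and would be within $2\varepsilon$ of $f$. This contradicts Theorem 4.4 ii).

For iii), choose a unit vector $v$ that is orthogonal to no $t_l$. Rescale the $t_l$ by positive factors so that $s_l\triangleq t_l\cdot v\in\{-1,1\}$. Let $M$ be the linear map that fixes $v$ and multiplies $v^\perp$ by $\eta>0$. For small $\eta$, the vectors $w_l\triangleq s_lMt_l$ satisfy $w_l\cdot v=1$ and $\|w_l\|\le2$. So the function
$$F(x)\triangleq\frac1{2N}\sum_ls_l(w_l\cdot x)_+$$
is admissible. Almost everywhere, $v\cdot\nabla F(x)$ equals $f(Mx)/4$ plus a constant. If $G$ has $n$ terms, then $v\cdot\nabla G$ agrees almost everywhere with a perceptron network with $n$ units. Since $MB_1$ is a neighborhood of the origin, Theorem 4.4 ii) gives $\|v\cdot\nabla(F-G)\|_{\infty,B_1}\ge\gamma/4>\varepsilon$. $\square$

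## 6 Discussion

**Relationships with other works.** It is suggested in [1] that finer complexity measures, such as the fat-shattering dimension, may improve Theorem 3.1. For the kernels and the range of Theorem 5.2 i), any such improvement of the worst-case bound is limited to a constant factor. Our lower bounds do not concern mixtures of the positive-semidefinite kernels treated in [1]. For Gaussians of a fixed width, faster rates are known [23].

**The range of $n$.** Some upper restriction on $n$ is necessary, since for fixed $d$ the error for perceptrons is eventually $o(n^{-1/2})$ [8]. We have not determined the exact order for $n$ far beyond $n_*(d)$. Up to $\exp(d^{c_1})$, the remaining gap is the factor $\omega(d,n)$.

Closing this gap from above would have a consequence for matrix rigidity. Suppose that an $L\times L$ Hadamard matrix differs in at most $L^2/144^2$ entries from a real matrix $(a_{iz})$ of rank less than $r$. Put $u_i(z)=\mathbf 1[a_{iz}=1]-\mathbf 1[a_{iz}=-1]$, and let the $\tilde u_i$ be the rows of the Hadamard matrix. This is a $(1/2,1)$-system that is realizable in $\mathbb R^r$. If $r\ln(2L+1)\le d/4$, then Theorem 4.2 gives the lower bound $c\sqrt{d/n}$ for $n$ of order $dL$.

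So an upper bound $o(\sqrt{d/n})$ for $\ln n$ of order $d^{1/10}$ would show that a constant fraction of the entries of a large Hadamard matrix must be changed to reduce its rank to $(\ln L)^8$. We are not aware of such an estimate; see [18] for background.

**The domain and the inner weights.** The proof needs a domain with interior, because the scale $\eta$ of the test points depends on the network. It gives no lower bound on the Boolean cube. Lemma 5.1 is proved by compactness, so it gives no explicit bound on the inner weights of the hard sigmoidal mixture.

**The measure of size.** Theorem 4.4 restricts the number of connections between units as well as the number of units. This matters because more complex ways of combining classifiers can need fewer of them than a majority vote does [24].

**Values of the constants.** We have not optimized the constants, and those that come from Lemma 4.3 are poor. For $n\le cd^2/\ln d$ that lemma is not needed, since an unmodified Hadamard matrix provides a suitable system.

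## 7 Appendix

**Theorem 7.1 (Talagrand's inequality for convex functions [22]).** *Let $\sigma$ be uniform on $\{-1,1\}^m$, and let $\Lambda:\mathbb R^m\to\mathbb R$ be convex and $\ell$-Lipschitz for the Euclidean norm. For every $T>0$,*
$$\operatorname{Prob}\{|\Lambda(\sigma)-\mathbb E\Lambda|\ge T\}\le2e^{-cT^2/\ell^2}.$$

The inequality is usually stated about the median. The form above follows by changing the constant.

**Proposition 7.2 (Sums of independent signs).**

i) *If $\sigma$ is uniform on $\{-1,1\}^m$ and $a\in\mathbb R^m$, then $\mathbb E|a\cdot\sigma|\ge\|a\|/\sqrt3$.*

ii) *Let $Y$ be a sum of $q\ge1$ independent fair bits, and let $j\in\{0,\dots,q\}$. Then $\operatorname{Prob}\{Y=j\}\le q^{-1/2}$. If $|j-q/2|\le\sqrt q$, then also $\operatorname{Prob}\{Y=j\}\ge cq^{-1/2}$.*

Part i) is Khintchine's inequality; it follows from Hölder's inequality and $\mathbb E(a\cdot\sigma)^4\le3\|a\|^4$. Part ii) follows from Stirling's formula.

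**Proposition 7.3 (Sign patterns).** *Any $P$ affine functions on $\mathbb R^q$ take at most $(2P+1)^q$ joint sign patterns in $\{-,0,+\}^P$.*

Indeed, an arrangement of $P$ hyperplanes in $\mathbb R^q$ has at most $\sum_{i\le q}2^i\binom Pi$ faces.
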